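\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Dt}{{\Delta t}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bo}{{\bf o}}
\newcommand{\bW}{{\bf W}}
\newcommand{\bV}{{\bf V}}
\newcommand{\cW}{\mathcal{W}}

\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\title{A Short Proof of Universality for Long Expressive Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Rusch, Mishra, Erichson and Mahoney that \emph{Long Expressive Memory} (LEM) approximates general and multiscale dynamical systems to any accuracy. With most of its weights set to zero, LEM is a bank of leaky integrators feeding one tanh layer. The integrators separate input histories, and the Stone--Weierstrass theorem gives density. The proof simulates no trajectory, uses no Lipschitz constant, and quotes no approximation theorem for neural networks. One argument covers the general and the multiscale case, for merely continuous dynamics. In the multiscale case the size and every weight and bias are independent of the time scale, which enters only through the step size.
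\end{abstract}

\section{Introduction}

A recurrent model for sequential data has to retain information over many steps, and it has to compute complicated functions of what it retains. \citet{lem}, cited below as RMEM, designed Long Expressive Memory (LEM) for both purposes. Their universal approximation theorem (RMEM, Propositions 4.4 and 4.5) says that, over a finite horizon, LEM reproduces the output of any Lipschitz dynamical system with bounded inputs and states. For a fast-slow system, it adds that the weights, biases and size of the network are independent of the slow time scale.

The original proof builds a network that follows the hidden state of the target system. Each step commits an error that is fed into the next, and much of the work lies in controlling this feedback. This suggests looking for \emph{a proof in which the network never has to follow the hidden state}.

Such a proof exists because the output of the target is a continuous function of the input history. It is therefore enough that one of the two hidden states of LEM can tell histories apart, and that the other supplies a nonlinearity. On this basis:
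\begin{itemize}
\item we show, from the Stone--Weierstrass theorem alone, that LEM approximates every continuous function of its input history and its step size (Proposition~\ref{prop:main});
\item we obtain the theorem for general dynamical systems as the case of a single step size (Proposition~\ref{prop:gen}); and
\item we obtain the multiscale theorem, including its independence clause, as the case of an interval of step sizes (Proposition~\ref{prop:two}).
\end{itemize}
Section~\ref{sec:lem} recalls the model, Section~\ref{sec:rel} compares the argument with earlier ones, Section~\ref{sec:rig} states the results, and Section~\ref{sec:dis} describes their limits. The proofs are in the Supplementary Material ({\bf SM}).

\section{Long Expressive Memory}
\label{sec:lem}

Let $\sigma=\tanh$ and $\hat\sigma(t)=\frac12(1+\sigma(t/2))=1/(1+e^{-t})$ act componentwise, and let $\odot$ be the componentwise product. A LEM with step size $\Dt>0$ maps inputs $\bu_n\in\R^m$ to hidden states $\bz_n,\by_n\in\R^d$, starting from $\bz_0=\by_0=0$, by
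\begin{equation}
\label{eq:lem}
\begin{aligned}
{\bf \Dt}_n&=\Dt\,\hat\sigma(\bW_1\by_{n-1}+\bV_1\bu_n+\bb_1),\\
\overline{\bf \Dt}_n&=\Dt\,\hat\sigma(\bW_2\by_{n-1}+\bV_2\bu_n+\bb_2),\\
\bz_n&=(1-{\bf \Dt}_n)\odot\bz_{n-1}+{\bf \Dt}_n\odot\sigma(\bW_z\by_{n-1}+\bV_z\bu_n+\bb_z),\\
\by_n&=(1-\overline{\bf \Dt}_n)\odot\by_{n-1}+\overline{\bf \Dt}_n\odot\sigma(\bW_y\bz_n+\bV_y\bu_n+\bb_y).
\end{aligned}
\end{equation}
The output is $\omega_n=\cW\by_n\in\R^q$. The matrices are the \emph{weights}, the vectors $\bb_{1,2,y,z}$ are the \emph{biases}, and $d$ is the \emph{size}. As in RMEM, $\Dt$ is a hyperparameter.

We need only the networks in which $\bW_1,\bW_2,\bW_z,\bV_1,\bV_2,\bV_y$ and $\bb_2$ vanish. Each coordinate of $\bz_n$ is then a leaky integrator, $z_n=(1-s\Dt)z_{n-1}+s\Dt\,\sigma(\bv\cdot\bu_n+\beta)$, so that
\begin{equation}
\label{eq:unit}
z_n=s\Dt\sum_{k=1}^n(1-s\Dt)^{n-k}\,\sigma(\bv\cdot\bu_k+\beta).
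\end{equation}
We call such a coordinate a \emph{unit}. Its parameters $s\in(0,1)$, $\bv\in\R^m$ and $\beta\in\R$ are the corresponding rows of $\hat\sigma(\bb_1)$, $\bV_z$ and $\bb_z$, and can be chosen freely for each unit. Since $\hat\sigma(0)=\frac12$, the output satisfies $\omega_0=0$ and
\begin{equation}
\label{eq:out}
\omega_n=(1-c)\,\omega_{n-1}+c\,\cW\sigma(\bW_y\bz_n+\bb_y),\qquad c=\Dt/2.
\end{equation}

\section{Related Work}
\label{sec:rel}

The only earlier proof for LEM that we know is that of RMEM (SM \S E.4--E.5). For a general system it makes four feedforward approximations: of the transition map, the identity, the output map and a composite readout. It joins them by a Lipschitz error recursion and sends the gates to saturation. The two-scale case takes a second construction, with a coupled pair of error recursions. Approximating the transition map and propagating the error is the classical method for recurrent networks \citep{sontag,sz}. Our proof uses none of these steps.

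We use instead the division into a fixed memory and a static readout. Combining linear filters that separate histories with the Stone--Weierstrass theorem is an idea of \citet{bc}; see also \citet{mnm}. To fit this division into a given nonlinear recurrent network, one usually approximates the memory as well. \citet{go} build a delay line from approximate identity maps, and \citet{lrm} approximate linear oscillators and time delays by nonlinear oscillators. A recent continuous-time result based on exponential filters is due to \citet{aor}. For LEM, \eqref{eq:unit} and \eqref{eq:out} are exact, so this stage and its estimates disappear.

The closest work is that of \citet{orv}, on a diagonal linear recurrence followed by a perceptron. They recover the input by inverting a Vandermonde matrix, add a time counter, glue the readouts for different times, and apply Barron's theorem. This yields width bounds, which we do not obtain. The comparison of polynomial coefficients in our proof is the qualitative form of their Vandermonde observation. We only distinguish two histories at a time, so no reconstruction or gluing is needed. Applying Stone--Weierstrass to sums of exponentials is also classical \citep{cotter,pinkus}, and we claim no novelty for obtaining the exponential from the tail of a sigmoid.

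What we add is the exact realization of this scheme inside LEM, and the observation that the units detect the step size as well as the history. The latter turns the multiscale theorem into a special case of the same argument.

\section{Rigorous Analysis of LEM}
\label{sec:rig}

The horizon $N$ is fixed throughout, and $\|\cdot\|$ is the Euclidean norm.

\paragraph{Approximation of causal maps.}
All our approximation results come from the following statement, proved in {\bf SM}\S\ref{app:main}.

\begin{proposition}
\label{prop:main}
Let $K\subset\R^m$ and $I\subset(0,2]$ be compact, and let $H_n:I\times K^n\to\R^q$ be continuous for $1\le n\le N$. For every $\epsilon>0$ there is one choice of size, weights and biases in \eqref{eq:lem} such that
\[
\|\omega_n-H_n(\Dt,\bu_1,\dots,\bu_n)\|\le\epsilon
\]
for all $\Dt\in I$, all $1\le n\le N$ and all $\bu_1,\dots,\bu_n\in K$.
\end{proposition}

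\paragraph{Approximation of general dynamical systems.}
Consider a system on a Euclidean space, with a fixed initial state $\phi_0$,
\begin{equation}
\label{eq:gen}
\phi_n={\bf f}(\phi_{n-1},\bu_n),\qquad \bo_n=\bo(\phi_n).
\end{equation}

\begin{proposition}
\label{prop:gen}
Let ${\bf f}$ and $\bo$ be continuous, let $R,\epsilon>0$, and fix any $\Dt\in(0,2]$. There is a LEM with step size $\Dt$ such that $\|\bo_n-\omega_n\|\le\epsilon$ for $1\le n\le N$ and for every input sequence with $\max_k\|\bu_k\|\le R$.
\end{proposition}

This contains Proposition 4.4 of RMEM, uniformly over inputs, and drops its Lipschitz hypothesis and its bound on the states. The deduction is in {\bf SM}\S\ref{app:cor}.

\paragraph{Approximation of multiscale dynamical systems.}
The fast-slow systems of RMEM, again with fixed initial states, have the form
\begin{equation}
\label{eq:two}
\phi_n={\bf f}(\phi_{n-1},\psi_{n-1},\bu_n),\qquad
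\psi_n=\tau\,{\bf g}(\phi_n,\psi_{n-1},\bu_n),\qquad
\bo_n=\bo(\psi_n).
\end{equation}

\begin{proposition}
\label{prop:two}
Let ${\bf f},{\bf g},\bo$ be continuous, and let $R,\epsilon>0$. There are a size, weights and biases, all independent of $\tau$, with the following property. For every $\tau\in[0,1]$, the LEM with step size $\Dt=(1+\tau)/2$ satisfies $\|\bo_n-\omega_n\|\le\epsilon$ for $1\le n\le N$ and for every input sequence with $\max_k\|\bu_k\|\le R$.
\end{proposition}

This contains Proposition 4.5 of RMEM and is also deduced in {\bf SM}\S\ref{app:cor}. Any number of time scales can be treated in the same way ({\bf SM} Proposition~\ref{prop:many}).

Something in the model must vary with $\tau$: in one dimension, ${\bf g}\equiv1$ and $\bo={\rm id}$ give $\bo_n=\tau$. If the weights and biases are to be independent of $\tau$, as RMEM state, only $\Dt$ remains. Their own construction fixes $\Dt=1$ and uses the gate bias $\hat\sigma^{-1}(\tau)$, so its parameters do depend on $\tau$, although its size does not. Proposition~\ref{prop:two} proves the clause as stated. {\bf SM} Remark~\ref{rem:bias} proves the version with $\Dt=1$, in which only one bias vector varies.

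\section{Discussion}
\label{sec:dis}

The universality of LEM rests on two of its features. The state $\bz$ can decay at many rates, which lets it distinguish histories. The state $\by$ reads the current value of $\bz$ through a tanh layer, which turns this separation into density. Feedback from $\by$ to $\bz$ and state-dependent gates are not needed.

Like the theorem of RMEM, our results are qualitative and concern a finite horizon. They give no bound on the size or on the weights, and a network that follows a low-dimensional hidden state may be much smaller than ours. In Proposition~\ref{prop:two} the step size acts as a label for $\tau$; we do not claim that trained networks use it in this way.

RMEM also give gradient estimates, which play no part in the approximation theorem. For completeness, {\bf SM}\S\ref{app:grad} has a short derivation of their upper bound for normalized inputs. We do not address their vanishing-gradient asymptotics.

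\appendix
\newpage
\begin{center}
{\bf Supplementary Material for:}\\
A Short Proof of Universality for Long Expressive Memory
\end{center}

\section{Supplement to the rigorous analysis}

We quote one theorem, that of Stone and Weierstrass \citep[Theorem 7.32]{rudin}: \emph{if $X$ is a compact metric space, then every algebra of continuous real functions on $X$ that contains the constants and separates points is uniformly dense in $C(X)$.}

\subsection{Proof of Proposition \ref{prop:main}}
\label{app:main}

\begin{proof}
Let $X$ be the disjoint union of the sets $I\times K^n$, $1\le n\le N$. It is a compact metric space with points $x=(h,\bu_1,\dots,\bu_n)$, where $h$ stands for $\Dt$. Every unit \eqref{eq:unit} is a continuous function on $X$. Let $L$ be the linear span of all units.

\emph{Step 1: $L$ separates points.}
Suppose that every unit takes the same value at $x$ and at $x'=(h',\bu'_1,\dots,\bu'_{n'})$. For $\bv=0$ and $\beta=1$, the sum \eqref{eq:unit} equals $\sigma(1)(1-(1-sh)^n)$. Hence
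\[
(1-sh)^n=(1-sh')^{n'}\qquad\text{for all } s\in(0,1).
\]
Equal polynomials have the same degree and the same roots, so $n=n'$ and $h=h'$. Now take $\beta=0$ and let $\bv$ run through the coordinate vectors. With $\lambda=1-sh$ we get
\[
\sum_{k=1}^n\lambda^{n-k}\big(\sigma(\bu_k)-\sigma(\bu'_k)\big)=0\qquad\text{for all }\lambda\in(1-h,1).
\]
Every coefficient of this polynomial vanishes. Since $\sigma$ is injective, $x=x'$.

\emph{Step 2: the functions $\sigma(\ell+b)$, with $\ell\in L$ and $b\in\R$, span a dense subspace of $C(X)$.}
Their closed span $S$ contains the nonzero constant $\sigma(1)$, and hence every function $\hat\sigma(\ell-b)=\frac12+\frac12\sigma(\frac{\ell-b}{2})$. It therefore contains $e^\ell$, because $\ell$ is bounded and so
\[
e^b\,\hat\sigma(\ell-b)=\frac{e^\ell}{1+e^{\ell-b}}\longrightarrow e^\ell\qquad\text{uniformly as } b\to\infty.
\]
Since $e^\ell e^{\ell'}=e^{\ell+\ell'}$, the functions $e^\ell$ span an algebra. It contains $e^0=1$ and separates points by Step 1. By Stone--Weierstrass, $S=C(X)$.

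\emph{Step 3: choice of the network.}
Put $c=h/2\in(0,1]$ and $H_0=0$, and define a continuous map $F:X\to\R^q$ by
\begin{equation}
\label{eq:F}
H_n(h,\bu_1,\dots,\bu_n)=(1-c)\,H_{n-1}(h,\bu_1,\dots,\bu_{n-1})+c\,F(x).
\end{equation}
Step 2, applied to each component of $F$, gives a finite sum $G=\sum_j{\bf w}_j\,\sigma(\ell_j+b_j)$, with ${\bf w}_j\in\R^q$ and $\ell_j\in L$, such that $\|G-F\|\le\epsilon$ on $X$.

The $\ell_j$ involve finitely many units. Take these as the coordinates of $\bz$. Let the $j$th row of $\bW_y$ hold the coefficients of $\ell_j$, let the $j$th entry of $\bb_y$ be $b_j$, and let the $j$th column of $\cW$ be ${\bf w}_j$. Pad with zeros so that $\bz$ and $\by$ have the same dimension. Then $\cW\sigma(\bW_y\bz_n+\bb_y)=G(x)$ for every $x\in X$. Subtracting \eqref{eq:F} from \eqref{eq:out} gives
\[
\omega_n-H_n=(1-c)(\omega_{n-1}-H_{n-1})+c\,\big(G(x)-F(x)\big).
\]
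This is a convex combination and $\omega_0-H_0=0$, so $\|\omega_n-H_n\|\le\epsilon$ by induction.
\end{proof}

\subsection{Proof of Propositions \ref{prop:gen} and \ref{prop:two}}
\label{app:cor}

\begin{proof}
Let $K$ be the closed ball of radius $R$. In \eqref{eq:gen}, $\bo_n$ is a finite composition of continuous maps, and hence a continuous function of $(\bu_1,\dots,\bu_n)$. Apply Proposition~\ref{prop:main} with $I=\{\Dt\}$ and $H_n=\bo_n$.

In \eqref{eq:two}, $\bo_n$ is likewise a continuous function of $(\tau,\bu_1,\dots,\bu_n)$. Apply Proposition~\ref{prop:main} with $I=[\frac12,1]$ and $H_n(h,\cdot)=\bo_n(2h-1,\cdot)$.
\end{proof}

This completes the proof of the approximation theorem. What follows is not needed for it.

\subsection{Variants}

\begin{remark}
\label{rem:bias}
To keep $\Dt=1$ in Proposition~\ref{prop:two}, use the standard device of treating a parameter as a constant input \citep[compare][]{back}. Apply Proposition~\ref{prop:main} with $I=\{1\}$, inputs $(\bu_k,\tau_k)\in K\times[0,1]$ and targets $\bo_n(\tau_1,\bu_1,\dots,\bu_n)$, and then set every $\tau_k$ equal to $\tau$. Inputs enter our network only through $\bV_z$, so the last column of $\bV_z$, multiplied by $\tau$, can be moved into $\bb_z$. Then $\bb_z$ is affine in $\tau$, and nothing else depends on $\tau$.
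\end{remark}

The supplement of RMEM has two further approximation results. Their Proposition F.1, on the heterogeneous multiscale method, is the case of Proposition~\ref{prop:gen} in which ${\bf f}$ is one macro step of that method and $\bo$ is the identity. Their Proposition E.4 concerns $r$ time scales,
\[
\phi^j_n=\tau_j\,{\bf f}^j(\phi^1_{n-1},\dots,\phi^r_{n-1},\bu_n)\quad(1\le j\le r),\qquad
\bo_n=\bo(\phi^1_n,\dots,\phi^r_n),
\]
with fixed initial states. It is contained in the next statement.

\begin{proposition}
\label{prop:many}
Let ${\bf f}^1,\dots,{\bf f}^r,\bo$ be continuous, and let $R,\epsilon>0$. There is one choice of size, weights and biases such that every $\tau\in[0,1]^r$ has a step size $\Dt(\tau)\in(0,1]$ for which $\|\bo_n-\omega_n\|\le\epsilon$ for $1\le n\le N$ and for every input sequence with $\max_k\|\bu_k\|\le R$.
\end{proposition}

\begin{proof}
Each $\bo_n$ is uniformly continuous on $[0,1]^r\times K^n$. Hence there are points $\tau^{(1)},\dots,\tau^{(M)}$ such that every $\tau$ has an index $i$ with $\|\bo_n(\tau,\cdot)-\bo_n(\tau^{(i)},\cdot)\|\le\epsilon/2$ on $K^n$ for all $n\le N$. Apply Proposition~\ref{prop:main} with tolerance $\epsilon/2$, with $I=\{1,\frac12,\dots,\frac1M\}$ and with $H_n(1/i,\cdot)=\bo_n(\tau^{(i)},\cdot)$. Take $\Dt(\tau)=1/i$.
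\end{proof}

\section{On the exploding gradient problem}
\label{app:grad}

Here the weights and biases in \eqref{eq:lem} are arbitrary. Let $t_n=n\Dt$, let $\mathcal E_n=\frac12\|\by_n-\overline\by_n\|^2$ for a given target $\overline\by_n$, and let $Y=\|\overline\by_n\|_\infty$. Let $\kappa$ be the largest absolute column sum among $\bW_1,\bW_2,\bW_z,\bW_y$. We differentiate forward in time, as in \citet{wz}, which avoids products of Jacobians.

\begin{proposition}
\label{prop:grad}
If $\Dt\le1$ and $\|\bu_k\|_\infty\le1$ for all $k$, then for every scalar weight or bias $\theta$ in \eqref{eq:lem},
\[
|\partial_\theta\mathcal E_n|\le\big(Y+\min(1,t_n)\big)\,t_n\,e^{3\kappa t_n}.
\]
\end{proposition}

\begin{proof}
Both state updates have the form $x_n=x_{n-1}+\Dt\,\hat\sigma(A)\odot(\sigma(C)-x_{n-1})$. In each coordinate this is a convex combination with weight at most $\Dt$ on $\sigma(C)$, so $\|x_n\|_\infty\le\min(1,t_n)$. Write a dot for $\partial_\theta$. Since $|\hat\sigma'|\le\frac14$ and $|\sigma'|\le1$, differentiation gives
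\[
\|\dot x_n\|_1\le\|\dot x_{n-1}\|_1+\Dt\big(\tfrac12\|\dot A\|_1+\|\dot C\|_1\big).
\]
The parameter $\theta$ occurs explicitly in just one coordinate of one of the four affine expressions in \eqref{eq:lem}, with a coefficient of modulus at most $1$. Put $M_n=\max(\|\dot\bz_n\|_1,\|\dot\by_n\|_1)$ and $Q=(1+\frac32\kappa\Dt)M_{n-1}+\Dt$. Then $\|\dot\bz_n\|_1\le Q$ and $\|\dot\by_n\|_1\le Q+\kappa\Dt\|\dot\bz_n\|_1$. Hence
\[
M_n\le(1+\kappa\Dt)Q\le e^{3\kappa\Dt}(M_{n-1}+\Dt).
\]
As $M_0=0$, induction gives $M_n\le t_ne^{3\kappa t_n}$. Finally, $|\partial_\theta\mathcal E_n|\le\|\by_n-\overline\by_n\|_\infty M_n$.
\end{proof}

\begin{remark}
Once $\Dt$ is small in terms of $n$, $\kappa$ and $Y$, this bound is at most $(1+Y)t_n$. It thus implies the bound $(1+Y)(t_n+\Gamma t_n^2)$ that Proposition 4.2 of RMEM states for sufficiently small $\Dt$. There $\Gamma=2(1+\eta)(1+3\eta)$, and $\eta$ is the largest absolute row sum of the same four matrices.

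Two qualifications are unavoidable. Take $n=1$, $\overline\by_1=-(1,\dots,1)$ and all parameters zero. The derivative with respect to $(\bV_y)_{11}$ is $\Dt\,(\bu_1)_1/2$, so the inputs must be normalized. If the first column of $\bW_y$ is changed to all ones, then $\eta=1$ and the derivative with respect to $(\bb_z)_1$ is $d\,\Dt^2/4$. So the threshold for $\Dt$ cannot depend on $n$ and $\eta$ alone.
\end{remark}

\end{document}
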